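# The Exact Lifetime of a Shortcut Feature under SGD in the XOR Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has adopted a spurious feature may or may not abandon it later in training. We determine when it does so for a two-layer ReLU network trained by online SGD on Boolean XOR with one spuriously correlated coordinate. LaBonte and Muthukumar proved that the shortcut dominates for a time of order up to $\log d$, assuming that the minority fraction $\lambda$ and the initialization scale $\theta$ both vanish and that batches are larger than $d$. We remove these three assumptions and prove a matching converse. For every fixed $\lambda\in(0,\frac12)$ and $\theta>0$, minority accuracy jumps from nearly zero to nearly one at time $\log d/(2R_*)+O(1)$, where $R_*=R_*(\lambda,\theta)$ is explicit. The result holds at polylogarithmic width and for every batch size, including one. For small $\theta$, the coefficient of $\log d$ is of order $\theta\,((1-\lambda)/\lambda)^{1/\theta^2}$.

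## 1 Introduction

When a simple feature agrees with the label on most of the data, gradient training tends to use it first. The resulting classifier fails on the minority group, where feature and label disagree. Two questions follow: does further training repair the failure, and how much training is needed?

LaBonte and Muthukumar [1] study a model in which these questions are precise. The label is the XOR of two bits, and a third bit matches the label with probability $1-\lambda$. Their Theorem 3.2 shows that the network still predicts with the third bit at a time of order $\log d$ or $\log d/\log\log d$, depending on $\theta$. Here time means step size times iteration count. The theorem requires $\lambda\ll1/\log d$, $\theta\le 1/\mathrm{polylog}(d)$ and batch size $m\gg d\theta^{-2}\log^6d$. It gives no upper bound on how long the shortcut lasts. For constant $\lambda$, they offer simulations and an idealized one-neuron model, and leave the network dynamics open.

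Our **main contributions** are as follows.

- For all fixed $\lambda$ and $\theta$, the conclusion of [1] holds at every time from $1$ to $\tau_*-O(1)$, for an explicit $\tau_*\asymp\log d$.
- This time is sharp up to an additive constant. At time $\tau_*+O(1)$, the same SGD run has learned XOR on both groups.
- A persistence bound holds uniformly as $\lambda$ or $\theta$ tends to zero, so it includes the $(\lambda,\theta)$ range of [1]. All results allow any batch size.

**Novelty of techniques.** The analyses in [1, 2] begin by expanding the loss around the zero network, which is not accurate on a plateau where the output has order one. We instead compare SGD with deterministic reference trajectories. Obtaining the exact growth rate requires a local limit theorem at scale $d^{-1/2}$ that tolerates data-dependent changes in the weights. Proving recovery requires following the escape through a regime where neurons collapse onto kinks of the ReLU. We show that the kinks they reach only contract errors.

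**Notation.** We write $L=\log d$ for the natural logarithm, $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian variable, and $\varphi,\Phi$ for its density and distribution function.

### 1.1 Related Work

**Spurious feature learning.** The closest work is [1]. We use its model, its observation that the shortcut margin has the fixed point $\log\frac{1-\lambda}{\lambda}$, and its symmetrization over the two signal bits. Qiu, Kuang and Goel [3] found empirically that stronger Boolean spurious features delay the core feature. Boursier and Flammarion [4] showed, on other data, that small initialization can lead to a spurious stationary point.

**Feature learning without spurious correlations.** Glasgow [2] proved that SGD from small initialization learns XOR from $d\,\mathrm{polylog}(d)$ samples. Expressing the signal gradient as a small-ball probability is her idea, and our Lemma E.3 plays the role of her perturbed Berry–Esseen lemma. Its proof follows the characteristic-function approach of Klartag and Sodin [5].

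**Mean-field approximation.** Glasgow, Wu and Bruna [6] split the finite-width error into a local Hessian term and a positive semidefinite interaction term. Our stability estimates use a nonsmooth version of this split.

## 2 Setting

### 2.1 Data

Let $x\in\{\pm1\}^d$ and $y=-x_1x_2$. All coordinates other than $x_3$ are independent and uniform. Independently of them, $x_3y=1$ with probability $1-\lambda$. Put
$$\kappa=1-2\lambda,\qquad \gamma=\log\tfrac{1-\lambda}{\lambda}.$$
Then $x$ has density $1+\kappa yx_3$ with respect to the uniform law. The majority group is $\{x_3=y\}$ and the minority group is $\{x_3=-y\}$. We write $\mathrm{Acc}_{\rm maj}(f)$ and $\mathrm{Acc}_{\rm min}(f)$ for the probability that $\operatorname{sgn}f(x)=y$ within each group.

### 2.2 Model and Training

The model, loss and initialization are those of [1]. A neuron is $q=(a,w)$, with output $N(q;x)=a\sigma(w\cdot x)$, where $\sigma$ is the ReLU. The network is $f=\frac1p\sum_jN(q_j;\cdot)$. Initially the $w_j$ are uniform on the sphere of radius $\theta$ and $a_j=s_j\theta$ with uniform signs $s_j$, all independent.

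The loss $2\log(1+e^{-yf})$ has negative derivative $\rho_f=y-\tanh(f/2)$. Each step draws a fresh batch of size $m$ and sets
$$q_j^{t+1}=q_j^t+\frac\eta m\sum_{x\in\text{batch}}\rho_{f_t}(x)\nabla N(q_j^t;x).$$
Any fixed convention $\sigma'(0)\in[0,1]$ is allowed.

### 2.3 Feature Learning Analysis

The signal directions are $\mu_1=e_1-e_2$ and $\mu_2=e_1+e_2$, with labels $y_1=1$ and $y_2=-1$. The spurious weight is $w_3$. We write $\xi$ and $w_\perp$ for the last $d-3$ coordinates of $x$ and $w$.

A scalar equation in the time $\tau=\eta t$ will describe the shortcut:
$$\dot h=\tfrac12\big(\kappa-\tanh(\bar B/2)\big),\quad h(0)=0,\qquad A=\theta\cosh h,\quad \bar b=\theta\sinh h,\quad \bar B=\tfrac12A\bar b. \tag{1}$$
The growth rate of the signal and its integral are
$$R(\tau)=\big(1-\kappa\tanh(\bar B/2)\big)\cosh h\;\varphi(\sinh h),\qquad \Lambda(\tau)=\int_0^\tau R. \tag{2}$$
As $\tau\to\infty$, $\bar B$ increases to $\gamma$ and $R$ decreases to
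$$R_*=4\lambda(1-\lambda)\sqrt{1+\beta^2}\,\varphi(\beta),\qquad\text{where }\beta>0\text{ solves }\ \theta^2\beta\sqrt{1+\beta^2}=2\gamma. \tag{3}$$

## 3 Main Result

Fix any constant $K\ge2$.

**Assumption 3.1.** For a sufficiently large constant $C$,
$$\log^Cd\le p\le d^K,\qquad m\ge1,\qquad d^{-K}\le\eta\le\min(1,m/d)\log^{-C}d.$$

**Theorem 3.2 (Exact lifetime).** Fix $\lambda\in(0,\frac12)$ and $\theta>0$, and let
$$\tau_*=\frac{\log d}{2R_*}.$$
There is a constant $W_0=W_0(\lambda,\theta)$ with the following property. Fix $W\ge W_0$, and let Assumption 3.1 hold with $C=C(\lambda,\theta,K,W)$. For large $d$, with probability at least $1-d^{-K}$:

1. For every $t$ with $1\le\eta t\le\tau_*-W$,
$$\mathrm{Acc}_{\rm maj}(f_t)\ge1-d^{-K},\qquad \mathrm{Acc}_{\rm min}(f_t)\le d^{-K}. \tag{4}$$
2. For every $t$ with $\tau_*+W\le\eta t\le\tau_*+2W$,
$$\mathrm{Acc}_{\rm maj}(f_t)\ge1-d^{-K},\qquad \mathrm{Acc}_{\rm min}(f_t)\ge1-d^{-K}.$$

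**Theorem 3.3 (Uniform persistence).** Fix $\lambda_0<\frac12$ and $\theta_0>0$. Let $\lambda\in(0,\lambda_0]$ and $\theta\in(0,\theta_0]$ depend arbitrarily on $d$, and let Assumption 3.1 hold with $C=C(\lambda_0,\theta_0,K)$. For large $d$, with probability at least $1-d^{-K}$, (4) holds for every $t$ such that
$$1\le\eta t\le\log^Kd\qquad\text{and}\qquad\Lambda(\eta t)\le\tfrac12\log d-C\log\log d.$$

**Remark 3.4.** In the parameter range of [1], the condition on $\Lambda$ is automatic. Until $\tanh(\bar B/2)=\kappa/2$ we have $\dot h\ge\kappa/4$, so this period contributes at most $\frac4\kappa\int_0^\infty\varphi=2/\kappa$ to $\Lambda$. Afterwards $\cosh^2h\ge2\bar B/\theta^2\gtrsim\theta^{-2}$, so $R\lesssim e^{-c/\theta^2}$. Hence $\Lambda(\log^Kd)=O(1)$ whenever $\theta^{-2}\gg\log\log d$.

**Remark 3.5.** As $\theta\to0$ in (3), $\beta^2=2\gamma/\theta^2-\frac12+o(1)$. Therefore
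$$\frac{\tau_*}{\log d}\sim\frac{\theta\sqrt{\pi/\gamma}}{8e^{1/4}\lambda(1-\lambda)}\Big(\frac{1-\lambda}{\lambda}\Big)^{1/\theta^2}.$$
For $\lambda=0.1$, formula (3) gives $\tau_*\approx11\log d$ at $\theta=1$ and $\tau_*\approx4200\log d$ at $\theta=\frac12$. With $m\le d$ and the largest permitted step size, recovery uses $d\,\mathrm{polylog}(d)$ samples.

For fixed $\lambda$ and $\theta$, training has three phases.

- In Phase I, of constant length, the output approaches $\gamma x_3$.
- In Phase II, the output stays there while the signal weights grow like $d^{-1/2}e^{R_*\tau}$.
- In Phase III, around $\tau_*$, the signal reaches order one and the minority margin changes sign.

## 4 Proof Sketch

### 4.1 Phases I and II

**Why the signal grows at rate $R$.** Flipping both signal bits changes a neuron's activation only when $w_3x_3+w_\perp\cdot\xi$ is near zero. The density there is $\varphi(\bar b/\theta)/\theta$. Multiplying by the outer weight $A$ and by the mean residual gives (2). The random part $w_\perp$ of the initialization is thus what keeps XOR visible, which explains the strong dependence on $\theta$.

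**Why errors stay small for time $\log d$.** A direct Grönwall bound would lose a power of $d$. However, the loss is convex in the output, so interaction between neurons is dissipative. The only lasting instability is in the signal directions, which we track separately at their own scale.

### 4.2 Phase III

**Why the escape ends at XOR.** In the limiting flow, the output is $Sy+Bx_3$. Once the loss drops below that of the best shortcut, $S$ stays bounded away from zero. Scaling up the signal weights is then always a descent direction, and this drives the loss down until both margins are positive.

**Why SGD follows the escape.** A ReLU kink amplifies errors only at inputs whose label equals the neuron's sign. An invariant cone keeps every neuron away from these kinks.

## 5 Discussion

The one-neuron model of [1, Lemma 5.1] predicts signal growth at rate $2\lambda(1-\lambda)\gamma$, independently of $\theta$. Theorem 3.2 confirms its picture of a geometric escape from a shortcut equilibrium. The rate for the actual network is $R_*$, which tends to zero with $\theta$. In this model, increasing the initialization scale shortens the period of minority failure and requires no group labels.

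## References

[1] T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

[2] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111.

[3] G. Qiu, D. Kuang and S. Goel. Complexity matters: dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375.

[4] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.

[5] B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. arXiv:1002.3970.

[6] M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[7] A. Bikelis. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6, 1966.

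[8] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 1985.

---

# Appendix

## A Notation

**Scales.** Set $\zeta=L^{-C_1}$ and $\varepsilon=L^{-C_2}$. We choose $C_1$ large, then $C_2$ large in terms of $C_1$, and then $C$. In particular $\eta\le\varepsilon^3$.

Constants in $O,\lesssim,\asymp$ depend on $K,\lambda_0,\theta_0$, and in Appendix D also on $\lambda,\theta,W$. The symbol $\tilde O$ additionally hides a factor $L^{O(1)}$. No hidden constant or exponent depends on $C_1,C_2,C$. Thus, for example, $\tilde O(\zeta^{7/4})=o(\zeta^{3/2})$.

**Norms.** For a family $v=(v_j)_{j\le p}$, let $\operatorname{avg}$ be the average over $j$ and let $\|v\|^2=\operatorname{avg}|v_j|^2$. For functions of $x$, $\|\cdot\|_2$ is the $L^2$ norm under the data law.

**Typical inputs.** A *pattern* is one of the eight values of $x_{1:3}$. A statement holds for *typical $\xi$* if it holds for all patterns and all but a $d^{-\omega(1)}$ fraction of $\xi$. By Hoeffding's inequality, any polynomially many vectors $v$ satisfy $|v\cdot x|\le L|v|$ for typical $\xi$.

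**Initialization.** Write $w_j^0=\theta\mathbf g_j/|\mathbf g_j|$ with $\mathbf g_j$ standard Gaussian, and let $n_j=\mathbf g_{j\perp}/|\mathbf g_{j\perp}|$. Let $g_{ji}=\mathbf g_j\cdot\mu_i/\sqrt2$, replaced by $0$ if its modulus exceeds $L$. The variables $s_j,g_{j1},g_{j2},n_j$ are independent.

**Drift and noise.** Put $\mathbf V[\rho](q)=\mathbb E_x[\rho(x)\nabla N(q;x)]$. Define martingales $M_j$ by $M_j^0=0$ and
$$q_j^{t+1}=q_j^t+\eta\mathbf V[\rho_{f_t}](q_j^t)+M_j^{t+1}-M_j^t.$$
For reference neurons $q_j^*(\tau)$ with network $f^*$, we write $\Delta_j=q_j^t-q_j^*(\eta t)$ and $\tilde\Delta_j=\Delta_j-M_j^t$.

We work throughout on the events of Lemma E.1.

## B Population Gradient Analysis

The data are isotropic, so Cauchy–Schwarz gives
$$|\mathbf V[\rho_f-\rho_F](q)|\le\tfrac12|q|\,\|f-F\|_2,\qquad \|f-f^*\|_2\le(\|q\|+\|q^*\|)\|\Delta\|. \tag{5}$$
With an extra factor $L$, the second bound also holds pointwise for typical $\xi$.

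### B.1 The Gaussian Potential

Given a pattern, associate with $w$ the point $\omega=(c,v)=(w_{1:3}\cdot x_{1:3},\,w_\perp)$. Define
$$\Psi(\omega)=\mathbb E\,\sigma(c+v\cdot\xi),\qquad \Psi_\varepsilon(\omega)=\mathbb E\,\sigma\big(c+\sqrt{|v|^2+\varepsilon^2}\,G\big).$$
The vector $\nabla\Psi(\omega):=\mathbb E[\sigma'(c+v\cdot\xi)(1,\xi)]$ is a subgradient of the convex function $\Psi$. It satisfies
$$\langle\omega,\nabla\Psi(\omega)\rangle=\Psi(\omega),\qquad \langle\omega',\nabla\Psi(\omega)\rangle\le\Psi(\omega')\quad\text{for all }\omega'. \tag{6}$$

The function $\Psi_0$ is 1-homogeneous and smooth away from the origin. Its derivatives of order $k\le3$ are therefore $O(|\omega|^{1-k})$, with dimension-free constants by rotation invariance. Since $\Psi_\varepsilon(c,v)=\Psi_0(c,(v,\varepsilon))$, these bounds also control $\Psi_\varepsilon$ and its dependence on $\varepsilon$.

The predictor $F=Sy+Bx_3$ has loss
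$$\mathcal L(S,B)=2(1-\lambda)\log(1+e^{-S-B})+2\lambda\log(1+e^{-S+B}).$$
Let $k_1=-\partial_S\mathcal L=\mathbb E[y\rho_F]$ and $k_2=-\partial_B\mathcal L=\mathbb E[x_3\rho_F]$. Then $|k_2|<k_1\le2$. Finally, put
$$H(u,b,\varrho)=\tfrac14\mathbb E\big(|u|-|b+\varrho G|\big)_+.$$

**Lemma B.1.** Let $V_\varepsilon(q)=a\,\mathbb E[\rho_F\Psi_\varepsilon(\omega)]$ and $\varrho=\sqrt{|w_\perp|^2+\varepsilon^2}$. Then
$$V_\varepsilon(q)=k_1a\big[H(w\cdot\mu_1,w_3,\varrho)-H(w\cdot\mu_2,w_3,\varrho)\big]+\tfrac12k_2aw_3.$$

*Proof.* The function $(1+\kappa yx_3)\rho_F$ is odd in the pair $(y,x_3)$, so it equals $k_1y+k_2x_3$. Write $\sigma(t)=(t+|t|)/2$. Under the uniform law, $x_3$ correlates only with the linear part and $y$ only with the even part. Conclude with the identity $\frac12(|Y+u|+|Y-u|)=|Y|+(|u|-|Y|)_+$. ∎

**Lemma B.2.** Let $F=\bar Bx_3$ and $q^\circ=(sA,\ s\bar be_3+\theta n)$, where $s=\pm1$ and $n$ is a unit vector in the last $d-3$ coordinates. The first term of $V_0$ has zero gradient at $q^\circ$. Its Hessian there has eigenvalue $sy_iR$ on $\mu_i$, and vanishes on the orthogonal complement of $\mu_1,\mu_2$.

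*Proof.* The term is even in $w_{1:2}$ and zero when $w_{1:2}=0$. Its gradient therefore vanishes on that subspace, and only the signal block of the Hessian remains. That block is read off from $H(u,\bar b,\theta)=u^2\varphi(\bar b/\theta)/(4\theta)+o(u^2)$ and $k_1=1-\kappa\tanh(\bar B/2)$. ∎

### B.2 Interaction Between Neurons

**Lemma B.3.** Suppose that $w_{j\perp}^*\in\mathbb Rn_j$, $|q_j^*|\lesssim A$, $|\Delta_j|\le A$ and $|\omega_j^*|\gtrsim A$ for all $j$ and all patterns. Then for any $F$,
$$\operatorname{avg}\langle\Delta_j,\mathbf V[\rho_f-\rho_F](q_j)\rangle\le\tilde O\big(\|f^*-F\|_2^2+A\|\Delta\|^3+A^4d^{-1/2}\big).$$

*Proof.* For one neuron, the remainder $\langle\Delta,\nabla N(q)\rangle-N(q)+N(q^*)$ equals
$$(a-a^*)\sigma'(w\cdot x)\,(w-w^*)\cdot x+a^*\big[\sigma'(w^*\cdot x)-\sigma'(w\cdot x)\big]\,w^*\cdot x.$$
The first term has $L^2$ norm at most $|\Delta|^2$. The second vanishes unless $|w^*\cdot x|\le|(w-w^*)\cdot x|$. By Lemma E.2(i), its $L^2$ norm is $\tilde O(A^{1/2}|\Delta|^{3/2}+A^2d^{-1/4})$.

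Hence $\operatorname{avg}\langle\Delta_j,\nabla N(q_j)\rangle=f-F+e$, where $\|e\|_2^2$ obeys the claimed bound. Let $T=\rho_F-\rho_f$. Since $\tanh(\cdot/2)$ is increasing and $\frac12$-Lipschitz, $T(f-F)\ge2T^2$. The left side of the lemma is thus at most $-2\|T\|_2^2+\|T\|_2\|e\|_2\le\|e\|_2^2/8$. ∎

## C Phase I and II Induction

### C.1 Technical Preliminaries

This section is uniform over $\lambda\le\lambda_0$ and $\theta\le\theta_0$. Let $z(\tau)=e^{\Lambda(\tau)}/\sqrt d$, and consider times $\tau\le L^K$ with $z(\tau)\le\zeta$.

Take $F=\bar Bx_3$, so that $k_2=2\dot h\ge0$. Since $\frac{d}{d\tau}A^2=2k_2\bar B\le2$, we have $A=\tilde O(1)$. The reference neurons are
$$a_j^*=s_jA,\qquad w_{j3}^*=s_j\bar b,\qquad w_{j\perp}^*=\theta n_j,\qquad w_j^*\cdot\mu_i=\theta\sqrt{2/d}\;g_{ji}\,e^{s_jy_i\Lambda}.$$
Their signal parts are $\tilde O(Az)$, so $|\omega_j^*|\asymp A$ for every pattern.

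The signal parts are symmetrically distributed, and $\Psi_0(c,v)-\Psi_0(-c,v)=c$. Lemma E.1(iii) and a second-order expansion of $\Psi_0$ therefore give
$$f^*-F=\tilde O(A^2\zeta^2)\quad\text{for typical }\xi\text{ and in }L^2. \tag{7}$$

**Definition C.1.** The *inductive hypothesis* at step $t$ is that, for all $j$ and $i\in\{1,2\}$,
$$|\Delta_j|\le\zeta^{3/2}A,\qquad |(w_j-w_j^*)\cdot\mu_i|\le Az.$$

It holds at $t=0$, where the two left sides are $\tilde O(\theta/\sqrt d)$ and $\tilde O(\theta/d)$. Together with (5) and (7), it implies
$$f-F=\tilde O(A^2\zeta^{3/2})\quad\text{for typical }\xi. \tag{8}$$

### C.2 Inductive Step

**Lemma C.2.** If the hypothesis holds through step $t$, then $(w_j-w_j^*)\cdot\mu_i=\tilde O(\zeta Az)$ through step $t+1$.

*Proof.* Fix $i$. Put $u_j=w_j\cdot\mu_i=\tilde O(Az)$ and $Y_j=w_{j3}x_3+w_{j\perp}\cdot\xi$.

*Small-ball estimate.* For either value of $x_3$ and any interval $I$ with endpoints $\pm u_j$, we claim that
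$$\mathbb P_\xi(Y_j\in I)=\frac{2|u_j|}\theta\varphi(\bar b/\theta)+\tilde O(\zeta z)=\tilde O(z). \tag{9}$$
If $A>L\theta$, then $|w_{j3}|\ge A/2$ and $|w_{j\perp}|\le2A/L$. Both the probability and the main term are then $d^{-\omega(1)}$.

If $A\le L\theta$, then $|w_{j\perp}/\theta-n_j|\le\zeta$. Apply Lemma E.3 with $\delta=\zeta$, and use that $\varphi$ is Lipschitz and $z\ge d^{-1/2}$. This proves (9).

*Decomposition of the drift.* Let $\mathbb E'$ be expectation over $(x_3,\xi)$ given $y=y_i$. Subscripts $\pm$ denote evaluation at $x_{1:2}=\pm\mu_i$, and $\rho=\rho_f$. Put $\chi_\pm=\sigma'(Y_j\pm u_j)-\sigma'(Y_j)$. The drift of $u_j$ is
$$\frac{a_j}2\mathbb E'[\rho_+\chi_+-\rho_-\chi_-]+\frac{a_j}2\mathbb E'[(\rho_+-\rho_-)\sigma'(Y_j)]. \tag{10}$$

The functions $\chi_\pm$ vanish for $|Y_j|>|u_j|$, and $\chi_+-\chi_-=\operatorname{sgn}u_j$ for $|Y_j|<|u_j|$. By (8), $\rho_\pm=\rho_F+\tilde O(\zeta)$ for typical $\xi$. Also, $\rho_F$ does not depend on $\xi$, and $\mathbb E'\rho_F=y_ik_1$. By (9), the first term of (10) equals $s_jy_iRu_j+\tilde O(\zeta Az)$.

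For the second term, write $\rho_+-\rho_-=-\nu\,(f_+-f_-)$ with $\nu=\nu(x_3,\xi)\in[0,\frac12]$. We have
$$f_+-f_-=2\operatorname{avg}_k a_k\sigma'(Y_k)u_k+O\big(\operatorname{avg}_k|a_ku_k|\mathbf 1_{|Y_k|\le|u_k|}\big).$$
By (9), the second term of (10) is therefore $-(\mathbf Ku)_j+\tilde O(A^3z^2)$, where
$$\mathbf K_{jk}=\tfrac1p\,\mathbb E'[\nu\,a_j\sigma'(Y_j)\,a_k\sigma'(Y_k)].$$
The matrix $\mathbf K$ is positive semidefinite, with entries $O(A^2/p)$.

*Cancellation on the reference.* We have $|(\mathbf Ku^*)_j|\lesssim A\,\mathbb E'|\operatorname{avg}_ka_k\sigma'(Y_k)u_k^*|$. By Lemma E.2(i), $\sigma'(Y_k)\ne\sigma'(Y_k^*)$ with probability $\tilde O(\zeta^{3/2})$. The variables $a_k^*\sigma'(Y_k^*)u_k^*$ are independent and centered over the initialization, so Lemma E.1(iii) applies to their average. Together these facts give $(\mathbf Ku^*)_j=\tilde O(\zeta Az)$.

*The recursion.* Let $D_j=u_j-u_j^*-M_j\cdot\mu_i$. The noise term is $O(\varepsilon A/\sqrt d)$ by Lemma E.1(ii), and $\ddot u_j^*=\tilde O(Az)$. Hence, with a coordinatewise error bound,
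$$D^{t+1}=\big(I+\eta y_iR\operatorname{diag}(s_j)-\eta\mathbf K\big)D^t+\eta\,\tilde O(\zeta Az).$$
The matrix has operator norm at most $1+\eta R$. The product of these factors between times $\tau'<\tau$ is $O(z(\tau)/z(\tau'))$. Since $A$ is increasing and $\tau\le L^K$, we get $\|D\|=\tilde O(\zeta Az)$.

It follows that $(\mathbf KD)_j=\tilde O(\zeta Az)$. Moving this term into the error and unrolling each coordinate separately proves the lemma. ∎

**Lemma C.3.** If the hypothesis holds through step $t$, then $\Delta_j=\tilde O(\zeta^{7/4}A)$ through step $t+1$.

*Proof.* Lemma E.2(ii) gives $\mathbf V[\rho_F](q_j)=\nabla V_0(q_j)+O(\zeta^{9/4}A)$.

Expand $\nabla V_0$ at the point $q_j^\circ$ of Lemma B.2, taken with $s=s_j$ and $n=n_j$. We have $q_j-q_j^\circ=\tilde O(\zeta A)$, and the third derivatives of $V_0$ nearby are $O(1/A)$. Lemmas B.1, B.2 and C.2 yield
$$\mathbf V[\rho_F](q_j)-\dot q_j^*=\tfrac12k_2J\Delta_j+\tilde O(\zeta^2A), \tag{11}$$
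where $J(a,w)=(w_3,ae_3)$ has norm one.

Next, $|M_j|\lesssim\varepsilon A$, the drift is $O(A)$, and $\ddot q_j^*=\tilde O(A)$. Expanding the square and using (7), (11) and Lemma B.3 gives
$$\|\tilde\Delta^{t+1}\|^2\le(1+\eta k_2)\|\tilde\Delta^t\|^2+\eta\,\tilde O(\zeta^{7/2}A^2).$$
Since $k_2=2\dot h$ and $A\asymp\theta e^h$, the product of the factors $1+\eta k_2$ between $\tau'$ and $\tau$ is $O(A(\tau)^2/A(\tau')^2)$. Thus $\|\Delta\|=\tilde O(\zeta^{7/4}A)$.

Finally, (5), (7) and (11) give, for each $j$,
$$|\tilde\Delta_j^{t+1}|\le(1+\eta k_2/2)|\tilde\Delta_j^t|+\eta\,\tilde O(\zeta^{7/4}A).$$
Unrolling completes the proof. ∎

**Proof of Theorem 3.3.** By Lemmas C.2 and C.3, the hypothesis holds whenever $\tau\le L^K$ and $z\le\zeta$. This includes all times in the theorem, since $C\ge C_1$.

Equation (1) gives $h(1)\gtrsim1$. So for $\tau\ge1$ we have $\bar B=\frac12A^2\tanh h\gtrsim A^2$. By (8), $\operatorname{sgn}f=x_3$ for typical $\xi$. As $\xi$ is uniform within each group, (4) follows. ∎

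## D Phase III Induction

Now $\lambda$ and $\theta$ are fixed. The equilibrium of (1) is linearly stable. Hence $(A,\bar b)$ converges exponentially to a limit $(A_*,b_*)$, and $\Lambda(\tau)=R_*\tau+O(1)$.

Let $\tau_1$ be the last multiple of $\eta$ with $z(\tau_1)\le\zeta$, and set $Z(\tau)=e^{R_*(\tau-\tau_*)}$. Then $Z(\tau_1)\asymp z(\tau_1)\asymp\zeta$. We work on $[\tau_1,\tau_*+2W]$, an interval of length $O(\log(1/\zeta))$.

### D.1 The Limiting Flow

Consider particles $(a,u,b,r)$ indexed by a variable $g$ distributed as $g_{11}$. In this subsection $\mathbb E$ averages over $g$. The particles start at time $\tau_1$ from
$$(a,u,b,r)=\big(A_*,\ \sqrt2\,\theta z(\tau_1)g,\ b_*,\ \theta\big).$$
Put $\varrho=\sqrt{r^2+\varepsilon^2}$, $H=H(u,b,\varrho)$, $Y=b+\varrho G$ and $\Pi=\mathbb P_G(|Y|<|u|)$. Evaluate $k_1,k_2$ at
$$S=\mathbb E[aH],\qquad B=\tfrac12\mathbb E[ab].$$
The flow is
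$$\dot a=k_1H+\tfrac12k_2b,\qquad \dot u=\tfrac12ak_1\Pi\operatorname{sgn}u,\qquad \dot b=a\big(k_1\partial_bH+\tfrac12k_2\big),\qquad \dot r=ak_1\tfrac r\varrho\,\partial_\varrho H. \tag{12}$$

The right side is locally Lipschitz in the supremum norm and has linear growth, so there is a unique global solution. Changing the sign of $g$ only changes the sign of $u$, so we consider $u\ge0$. Then
$$\partial_bH=-\tfrac14\mathbb E_G\big[\operatorname{sgn}(Y)\mathbf 1_{|Y|<u}\big],\qquad \partial_\varrho H=\tfrac14\Big[\varphi\big(\tfrac{u-b}\varrho\big)+\varphi\big(\tfrac{u+b}\varrho\big)-2\varphi\big(\tfrac b\varrho\big)\Big].$$
Write $|w|^2=u^2/2+b^2+r^2$ and $U^2=\mathbb Eu^2$. Differentiation gives
$$-\dot{\mathcal L}=\mathbb E\big[\dot a^2+\tfrac12\dot u^2+\dot b^2+\dot r^2\big]\ge\tfrac12\dot U^2,\qquad \tfrac d{d\tau}\mathbb Ea^2=2(k_1S+k_2B)\le2. \tag{13}$$
The last bound holds because $k_1S+k_2B$ is an average of $2t/(1+e^t)$ over the two margins $t=S\pm B$.

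**Lemma D.1.** There is $W_0(\lambda,\theta)$ such that, for fixed $W\ge W_0$ and large $d$, the following hold on $[\tau_1,\tau_*+2W]$.

(a) Every particle has $1\lesssim a\asymp|w|=\tilde O(1)$. Moreover $\mathbb Ea^2\lesssim1$.

(b) While $Z\le L^{-2}$, every particle is within $O(1/L)$ of $(A_*,0,b_*,\theta)$, and $(k_1,k_2)=(1-\kappa^2,0)+O(1/L)$.

(c) Every particle has $r+(|u|-|b|)_+\gtrsim a$.

(d) $B-|S|\ge\gamma/2$ for $\tau\le\tau_*-W$, and $S-|B|\ge1$ for $\tau\ge\tau_*+W$.

*Proof.* **Step 0: basic estimates.** Homogeneity of $H$ gives
$$\tfrac d{d\tau}(a^2-|w|^2)=2ak_1(\varepsilon^2/\varrho)\,\partial_\varrho H=O(\varepsilon|a|).$$
Linear growth bounds all particles by $\zeta^{-O(1)}$. For $C_2$ large, it follows that $|a^2-|w|^2|\le\zeta$ throughout.

As long as $a\gtrsim1$, this gives $|w|/a=1+O(\zeta)$ and $\dot a\ge-|k_2|a$. Hence $a\ge A_*\exp(-\int|k_2|)$. This integral is $O(1)$ in Steps 1 and 2, so $a\gtrsim1$ persists.

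Bounding the Gaussian density gives $\Pi\lesssim u/\max(u,|b|,\varrho)\lesssim u/a$. Also $H\le u\Pi/4$. Consequently
$$0\le\dot u\lesssim u,\qquad 0\le S\lesssim U^2. \tag{14}$$

Let $\mathcal L_0=\mathcal L(0,\gamma)=\min_B\mathcal L(0,B)$. Initially $B=\gamma$ and $S\ge0$, so by (13),
$$\mathcal L(0,B)-2S\le\mathcal L(S,B)\le\mathcal L_0. \tag{15}$$
The function $\mathcal L(0,\cdot)$ is convex, with positive second derivative at $\gamma$. For small $U$, (14) and (15) therefore imply
$$|B-\gamma|+|k_2|+|k_1-(1-\kappa^2)|\lesssim U. \tag{16}$$

**Step 1: exponential growth.** Choose a small constant $\delta_1$, and then a much smaller constant $\delta$. Both depend only on $\lambda,\theta$. Let $\tau_2$ be the first time at which $U=\delta$ or $Z=1$. Put $I(\tau)=\int_{\tau_1}^\tau U$. Work before $\tau_2$, and assume provisionally that $I\le\sqrt\delta$.

Let $e$ be the distance from $(a,b,r)$ to $(A_*,b_*,\theta)$. While $u,e\le\delta_1$, Taylor expansion of (12), together with (16), gives
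$$\dot u=\big(R_*+O(e+u+U+\varepsilon)\big)u,\qquad |(\dot a,\dot b,\dot r)|\lesssim u^2+U. \tag{17}$$
Thus $\dot u\ge R_*u/2$, and so $e\lesssim u^2+I$. In particular $e<\delta_1$, and (17) remains valid until $u=\delta_1$. At that moment $H/a\gtrsim\delta_1^2$.

To continue past that moment, let $\nabla H$ be the gradient for the norm $|w|$. Homogeneity gives $H\le|w||\nabla H|+\varepsilon$. Hence
$$\tfrac d{d\tau}(H/a)=k_1\big(|\nabla H|^2-H^2/a^2\big)+O(|k_2|)\ge-O(U+\zeta).$$
The integral of $U+\zeta$ is at most $\sqrt\delta+o(1)$. For small $\delta$, the bound $H/a\gtrsim\delta_1^2$ therefore persists. Since $H\le u\Pi/4$ and $u\lesssim a$, it implies $\dot u\gtrsim\delta_1^2u$.

We have shown that every particle satisfies $\dot u\ge cu$, with $c>0$ independent of $\delta$. So $\dot U\ge cU$ and $I\le U/c\le\delta/c<\sqrt\delta$. By continuity, the provisional assumption holds up to $\tau_2$.

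The error in the rate in (17) now has bounded integral. Thus $u\asymp|g|Z$ until $u=\delta_1$. Using (14) afterwards, we obtain
$$\min(|g|Z,1)\lesssim u\lesssim|g|Z+(|g|Z)^{c'}$$
for a constant $c'\ge1$. Averaging gives $U\asymp Z$, with constants independent of $\delta$. For small $\delta$, we conclude that
$$U(\tau_2)=\delta,\qquad \tau_2=\tau_*-O(1).$$

These bounds prove (b), since $|g|\le L$. With (14) and (16), they also prove the first half of (d). By (13), $\mathbb Ea^2\lesssim1$ up to $\tau_2$, and $\mathbb Ea^2\lesssim1+\tau-\tau_2$ afterwards. Only time $O(\log L)$ remains after $Z=L^{-2}$, so linear growth gives $a=\tilde O(1)$. This proves (a).

Finally, up to $\tau_2$ every particle satisfies
$$\varrho+(u-|b|)_+\gtrsim a. \tag{18}$$
If $u\le\delta_1$, this holds because $r$ is close to $\theta$. Otherwise it follows from $4H\le\varrho+(u-|b|)_+$ and the lower bound on $H/a$.

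**Step 2: an invariant cone.** Take a small constant $c_1\le\frac14$ and a much smaller constant $c_2$. Define
$$\mathcal C=\{|b|\le(1-c_1)u,\ \ \varrho\le c_2u\}.$$
In $\mathcal C$ we have $\Pi\ge0.99$, so $\dot u\ge0.49\,ak_1$.

- On the face $|b|=(1-c_1)u$, we have $Y\operatorname{sgn}b\in(0,u)$ with probability at least $0.99$. Since $|k_2|<k_1$, this gives $\frac d{d\tau}|b|\le0.26\,ak_1<(1-c_1)\dot u$.
- On the face $\varrho=c_2u$, we have $\dot\varrho\le\frac12ak_1\varphi(c_1/c_2)<c_2\dot u$.

So $\mathcal C$ is forward invariant, and (18) holds inside it.

By (18) at time $\tau_2$, for small $c_1,c_2$ every particle outside $\mathcal C$ at that time has $\varrho\gtrsim a$. Outside $\mathcal C$ we also have $\max(|b|,\varrho)\gtrsim a$. Therefore
$$\dot\varrho\ge-a\varphi(b/\varrho)\ge-O(\varrho),\qquad \dot a\lesssim a.$$
Only time $O(1+W)$ remains after $\tau_2$, so $\varrho\gtrsim a$ persists until the particle enters $\mathcal C$. Thus (18) holds throughout. Since $\varrho\le r+\varepsilon$, this proves (c).

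**Step 3: decay of the loss.** The constants in this step do not depend on $W$. Before $\tau_2$, (13) gives $-\dot{\mathcal L}\ge\frac c2U\dot U$. So $\mathcal L_0-\mathcal L\gtrsim\delta^2$ from $\tau_2$ on. By (15), $S\ge(\mathcal L_0-\mathcal L)/2\gtrsim1$ at all those times.

Using $H\le u\Pi/4$ once more,
$$U\dot U=\tfrac12k_1\mathbb E[a|u|\Pi]\ge2k_1S\gtrsim k_1.$$
We also have $U^2\lesssim1+\tau-\tau_2$. Since $\mathcal L\le\mathcal L_0$, both margins $S\pm B$ are bounded below by a constant, which implies $k_1\gtrsim\mathcal L$. Now (13) gives
$$-\dot{\mathcal L}\gtrsim\frac{\mathcal L^2}{1+\tau-\tau_2},\qquad\text{so}\qquad \mathcal L\lesssim\frac1{\log(1+\tau-\tau_2)}.$$
After a time depending only on $\lambda,\theta$, we have $\mathcal L\le2\lambda\log(1+e^{-1})$. This forces both margins to be at least $1$, and completes (d). ∎

### D.2 Inductive Step

Let $i(j)=1$ if $s_j=1$ and $i(j)=2$ otherwise. Using the particle with $g=g_{j,i(j)}$, define new references
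$$q_j^*=\big(s_ja,\ \tfrac u2\mu_{i(j)}+s_jbe_3+rn_j\big),\qquad F=Sy+Bx_3.$$
By Lemma B.1, (12) says that $\dot q_j^*=\nabla V_\varepsilon(q_j^*)$.

Averaging over the signs of $s_j$ and $u$ shows that $a_j^*\Psi_\varepsilon(\omega_j^*)$ has mean $F$. Lemmas E.1(iii) and D.1(a) then give
$$\|q^*\|\lesssim1,\qquad f^*-F=\tilde O(\varepsilon)\quad\text{for typical }\xi\text{ and in }L^2. \tag{19}$$
At time $\tau_1$, the old and new references differ by $d^{-\Omega(1)}$. So $|\Delta_j|\lesssim\zeta^{3/2}$ at that time.

**Proposition D.2.** For $\tau_1\le\eta t\le\tau_*+2W$, we have $\max_j|\Delta_j|\le\zeta^{1/4}$.

*Proof.* Assume the bound through step $t$. Call a time *early* if $Z\le L^{-2}$, and *late* otherwise. We first show that
$$\langle\Delta_j,\mathbf V[\rho_F](q_j)-\dot q_j^*\rangle\le\ell\,|\Delta_j|^2+\tilde O(\varepsilon),\qquad \ell=\begin{cases}R_*+O(1/L)&\text{early},\\ O(1)&\text{late}.\end{cases} \tag{20}$$

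*Early times.* Lemma E.2(ii) gives $\mathbf V[\rho_F](q_j)=\nabla V_\varepsilon(q_j)+O(|\Delta_j|^{3/2}+\varepsilon)$. By Lemmas B.2 and D.1(b), the Hessian of $V_\varepsilon$ has norm at most $R_*+O(1/L)$ on the segment from $q_j^*$ to $q_j$. This proves (20).

*Late times.* Drop the index $j$. For each pattern let
$$T=\langle\omega-\omega^*,\nabla\Psi(\omega)-\nabla\Psi_\varepsilon(\omega^*)\rangle.$$
The function $\Psi$ is Lipschitz, and $\Psi(\omega^*)=\Psi_\varepsilon(\omega^*)+\tilde O(\varepsilon)$ by Lemma E.2(ii). So the left side of (20) equals
$$\mathbb E[\rho_F\,a^*T]+O(|\Delta|^2)+\tilde O(\varepsilon),$$
where the expectation is over patterns. The sign of $\rho_Fa^*$ is $ys$.

If $y=s$, Lemma D.1(c) gives $|\omega^*|\gtrsim|a^*|$. Lemma E.2(ii) and the Hessian bound for $\Psi_0$ then give $|a^*T|\lesssim|\Delta|^2+\tilde O(\varepsilon)$.

If $y=-s$, it suffices to show that $T\ge-\tilde O(\varepsilon)$. Write $\omega^*=(c,rn)$. The vector
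$$\nabla\Psi_\varepsilon(\omega^*)=\big(\Phi(c/\varrho),\ \tfrac r\varrho\varphi(c/\varrho)n\big)$$
is a convex combination of the two vectors $\nabla\Psi_0(c,\pm\varrho n)$. By Lemma E.2(ii), these are within $O(d^{-1/5})$ of $\nabla\Psi(c,\pm\varrho n)$. So (6) gives
$$\langle\omega,\nabla\Psi_\varepsilon(\omega^*)\rangle\le\Psi(\omega)+\tilde O(\varepsilon).$$
Homogeneity gives
$$\langle\omega^*,\nabla\Psi_\varepsilon(\omega^*)\rangle\ge\Psi_\varepsilon(\omega^*)-\varepsilon\ge\Psi(\omega^*)-\tilde O(\varepsilon).$$
By (6), we also have $\langle\omega-\omega^*,\nabla\Psi(\omega)\rangle\ge\Psi(\omega)-\Psi(\omega^*)$. Combining these three inequalities gives $T\ge-\tilde O(\varepsilon)$, and (20) follows.

*Closing the induction.* Consider the interaction term $\operatorname{avg}\langle\Delta_j,\mathbf V[\rho_f-\rho_F](q_j)\rangle$. At early times it is at most $\|\Delta\|^2/L+\tilde O(\varepsilon)$, by Lemma B.3 and (19). At late times it is at most $O(\|\Delta\|^2)+\tilde O(\varepsilon)$, by (5) and (19). We absorb both bounds into the form of (20).

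We have $M_j=\tilde O(\varepsilon)$ and $\eta\ddot q_j^*=\tilde O(\eta/\varepsilon)=\tilde O(\varepsilon)$. Hence
$$\|\tilde\Delta^{t+1}\|^2\le(1+2\eta\ell)\|\tilde\Delta^t\|^2+\eta\,\tilde O(\varepsilon).$$
Let $P(\tau)=\exp\int_{\tau_1}^\tau\ell$. Unrolling gives $\|\Delta\|\lesssim P\zeta^{3/2}$.

For a single neuron, (5) now bounds the interaction drift by $X=\tilde O(P\zeta^{3/2})$. Using $2|\Delta_j|X\le|\Delta_j|^2/L+LX^2$ and (20), we get
$$|\tilde\Delta_j^{t+1}|^2\le(1+2\eta\ell+\eta/L)|\tilde\Delta_j^t|^2+\eta\,\tilde O(P^2\zeta^3).$$
The time interval has length $o(L)$, so $\Delta_j=\tilde O(P\zeta^{3/2})$.

The early period lasts at most $R_*^{-1}\log(1/\zeta)+O(1)$, and the late period lasts $O(\log L)$. Thus $P=\tilde O(1/\zeta)$ and $\Delta_j=\tilde O(\zeta^{1/2})$. This is below $\zeta^{1/4}$, which closes the induction. ∎

**Proof of Theorem 3.2.** For $1\le\eta t\le\tau_1$, (4) was shown in the proof of Theorem 3.3. On $[\tau_1,\tau_*+2W]$, Proposition D.2, (5) and (19) give $f_t=Sy+Bx_3+o(1)$ for typical $\xi$. By Lemma D.1(d), this has the sign of $x_3$ up to time $\tau_*-W$, and the sign of $y$ from time $\tau_*+W$. Both parts of the theorem follow. ∎

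## E Technical Lemmas

### E.1 High-Probability Events

**Lemma E.1.** The following hold with probability $1-d^{-\omega(1)}$.

(i) No $g_{ji}$ is truncated, all coordinates of all $\mathbf g_j$ are at most $L$ in modulus, and $|\mathbf g_j|=\sqrt d+O(L)$. Moreover, each $n=n_j$ satisfies, for an absolute constant $c_0>0$,
$$|n|_\infty\le2L/\sqrt d,\qquad \sum_k\sin^2(\alpha n_k)\ge c_0\min(\alpha^2,d)\quad\text{for }|\alpha|\le d. \tag{21}$$

(ii) For all $j$ and $\eta t\le L^K$, with $Q=\max_{k<t}|q_j^k|$,
$$|M_j^t|\le\varepsilon Q,\qquad |M_j^t\cdot\mu_i|\le\varepsilon Q/\sqrt d.$$

(iii) Fix polynomially many deterministic functions $X$. Write $X_j(x)=X(s_j,g_{j1},g_{j2},n_j;x)$, and suppose that $|X_j(x)|\le Q_X(1+|n_j\cdot\xi|)$. Then $|\operatorname{avg}X_j(x)-\mathbb EX_1(x)|\le\varepsilon Q_X$ for typical $\xi$.

In addition, for fixed $\xi$, the variable $n_j\cdot\xi$ is within $O(d^{-1/2})$ in $L^1$ of a standard Gaussian independent of $(s_j,g_{j1},g_{j2})$. We use this to evaluate the means in (iii).

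*Proof.* (i) Everything except the sine bound follows from Gaussian tail estimates. For that bound, set $\alpha'=\alpha/|\mathbf g_\perp|$. If $|\alpha'|\le1$, use the constant fraction of coordinates of $\mathbf g_\perp$ with modulus in $[1,2]$. If $1\le|\alpha'|\le2\sqrt d$, then $\mathbb E\sin^2(\alpha'G)\ge0.4$. Apply Hoeffding's inequality on a grid of mesh $1/100$, and extend using the fact that the sum is $2d$-Lipschitz in $\alpha'$.

(ii) Fix a level $Q=2^l\theta$ and stop when $|q_j|>Q$. One sample changes a $w$-coordinate of $M_j$ by at most $4\eta Q/m$, and the $a$-coordinate by at most $\sqrt d$ times this. By Azuma's inequality, with failure probability $e^{-\Omega(L^2)}$, each $w$-coordinate is at most
$$LQ\eta\sqrt{t/m}\le L^{1+(K-C)/2}Q/\sqrt d.$$
The $a$-coordinate is at most $\sqrt d$ times this. A step multiplies $|q_j|$ by at most $1+2\eta\sqrt d$, so only polynomially many levels occur. Take a union bound over levels, neurons, coordinates and steps.

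(iii) For fixed $x$, the $X_j(x)$ are i.i.d. and $O(Q_X)$-subgaussian. Their average deviates by more than $LQ_X/\sqrt p$ with probability $e^{-\Omega(L^2)}$. Fubini's theorem and Markov's inequality turn this into the statement for typical $\xi$.

For the last claim, compare $n_j\cdot\xi$ with $\mathbf g_{j\perp}\cdot\xi/\sqrt{d-3}$. ∎

### E.2 From Booleans to Gaussians

We use the nonuniform Berry–Esseen inequality [7] in the following form. For $v\ne0$ and all real $t$,
$$\big|\mathbb P(v\cdot\xi>t)-\mathbb P(|v|G>t)\big|\lesssim\frac{|v|_3^3}{(|v|+|t|)^3}. \tag{22}$$
Below, $n$ is a unit vector satisfying (21). In particular $|n|_3^3\le2L/\sqrt d$.

**Lemma E.2.** Let $\omega=(c,v)\ne0$.

(i) If $v\in\mathbb Rn$, then $\mathbb P(|c+v\cdot\xi|\le t)\lesssim t/|\omega|+L/\sqrt d$ for all $t\ge0$.

(ii) If $\operatorname{dist}(v,\mathbb Rn)\le\delta|\omega|$ with $\delta\le\frac14$, then
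$$|\nabla\Psi(\omega)-\nabla\Psi_0(\omega)|+\frac{|\Psi(\omega)-\Psi_0(\omega)|}{|\omega|}\lesssim\delta^{3/2}+d^{-1/5}.$$

*Proof.* Part (i) follows from (22) and the bound $\mathbb P(|c+|v|G|\le t)\lesssim t/|\omega|$.

For (ii), symmetry gives $\Psi(c,v)=\sigma(c)+\int_{|c|}^\infty\mathbb P(v\cdot\xi>t)\,dt$, and likewise for $\Psi_0$. So (22) implies $|\Psi-\Psi_0|\lesssim|v|_3^3/|\omega|^2$.

Scale to $|\omega|=1$ and put $t=\delta^{3/2}+d^{-1/5}$. On the ball of radius $t$ about $\omega$,
$$|\Psi-\Psi_0|\lesssim|n|_3^3+\delta^3+t^3\lesssim t^2.$$
For every unit vector $e$, convexity now gives
$$t\langle\nabla\Psi(\omega),e\rangle\le\Psi(\omega+te)-\Psi(\omega)\le t\langle\nabla\Psi_0(\omega),e\rangle+O(t^2).$$
Divide by $t$ and take the supremum over $e$. ∎

**Lemma E.3 (Stable local limit theorem).** Let $d^{-1/4}\le\delta\le c_3$, where $c_3$ is a small absolute constant. For every $v$ with $|v-n|\le\delta$ and every bounded interval $I$,
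$$|\mathbb P(v\cdot\xi\in I)-\mathbb P(G\in I)|\lesssim\delta\big(|I|+d^{-1/2}\big).$$

*Proof.* Let $\chi(\alpha)=\prod_k\cos(\alpha v_k)$ be the characteristic function of $v\cdot\xi$, and let $\Omega=c_3\sqrt d/\delta\le d$. For $|\alpha|\le\Omega$, (21) and the triangle inequality give
$$\Big(\sum_k\sin^2(\alpha v_k)\Big)^{1/2}\ge\sqrt{c_0\min(\alpha^2,d)}-|\alpha|\delta\ge\tfrac12\sqrt{c_0\min(\alpha^2,d)}.$$
Hence $|\chi(\alpha)|\le e^{-c_0\min(\alpha^2,d)/8}$. Comparing factors one at a time also gives
$$|\chi(\alpha)-e^{-\alpha^2|v|^2/2}|\lesssim\alpha^4|v|_4^4\lesssim\alpha^4\delta^2.$$
Take the geometric mean of the two resulting bounds on this difference, and use $||v|-1|\le\delta$. This yields
$$\int_{-\Omega}^\Omega|\chi(\alpha)-e^{-\alpha^2/2}|\,d\alpha\lesssim\delta.$$

Selberg's construction [8] provides continuous integrable functions $\psi_-\le\mathbf 1_I\le\psi_+$ whose Fourier transforms are supported in $[-\Omega,\Omega]$, with $\int|\psi_\pm-\mathbf 1_I|\le2\pi/\Omega$. Fourier inversion gives
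$$|\mathbb E\psi_\pm(v\cdot\xi)-\mathbb E\psi_\pm(G)|\lesssim\delta(|I|+1/\Omega).$$
Finally, $|\mathbb E\psi_\pm(G)-\mathbb P(G\in I)|\lesssim1/\Omega\asymp\delta/\sqrt d$. ∎

## F Limitations

We have not optimized $C$, and our polylogarithmic requirements on width and step size are stricter than the explicit ones in [1]. Recovery is proved for fixed $\lambda$ and $\theta$, on a window of any fixed length after the transition. We do not analyze later times.

The results are asymptotic in $d$. They do not cover the narrow networks simulated in [1], some of which recover XOR from small $\theta$.
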